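# Relative Error Stability: Lyapunov Functions which are Smooth on an Open Dense Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system is relatively error stable (RES) if its error output decays uniformly for as long as the state avoids a given closed set. For forward complete, locally Lipschitz differential inclusions, Ingalls, Sontag and Wang characterized this property by a lower semicontinuous Lyapunov function, and raised the question of smoothness.

We show that, for any locally Lipschitz inclusion with nonempty compact values and any closed set, the function can be taken $C^\infty$ on an open dense subset of the complement. Forward completeness is not needed. The singular set cannot be removed: there are planar RES systems for which every Lyapunov function is discontinuous on a set of positive area. Smoothness on a prescribed open set is possible exactly when the decay estimate is robust to perturbations acting on that set. We also give conditions under which the singular set is small, and, for differential equations, a characterization of RES by smooth functions alone.

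## 1 Introduction

Much of the usefulness of *input to state stability* [14] comes from its equivalence with the existence of a smooth Lyapunov function. Similar equivalences hold for input to output stability of systems with bounded states [16], and for input-output to state stability [12]. They build on the converse theory for perturbed systems developed in [13], and extended to differential inclusions in [5, 17].

In a study of partial detectability, Ingalls, Sontag and Wang [11] introduced *relative error stability* (RES), which requires a decay estimate on the error only while the state stays outside a closed set $D$. When $D$ is the set on which a measurement dominates the error, the property is called *stability in three measures* (SIT). Theorem 1 of [11] states that RES is equivalent to the existence of a lower semicontinuous Lyapunov function on $E=\mathbb R^n\setminus D$. That function is a supremum taken up to the first entrance into $D$, and the entrance time may be discontinuous. The paper closes by asking for smooth functions.

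The closest smooth converse theorem is due to Teel and Praly [17]. It treats estimates in two measures, and shows that a smooth function exists exactly when the estimate is robust, which is always so for locally Lipschitz dynamics. There, however, solutions cannot leave the open set under consideration. In [12] they can, but the error is the whole state and the gain defining $D$ may be changed. The same is true of the recent infinite-dimensional result [4], which does not assert smoothness.

Here we keep $D$ fixed and arbitrary, and ask how regular the function in [11] can be made. For locally Lipschitz inclusions, it can always be made $C^\infty$ on an open dense subset of $E$ (Theorem 1). This follows from a smoothing theorem for discontinuous functions (Theorem 2): any Lyapunov function can be replaced by one which is smooth on a whole neighbourhood of each point where the original is continuous and positive. The discontinuities of the original may be dense, so the usual smoothing theorems do not apply. Theorem 3 identifies the open sets on which smoothness can be achieved. Theorems 4 and 5 give more information under structural hypotheses. Examples show that in Theorem 1 "open dense" cannot be replaced by "everywhere", or even by "almost everywhere".

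Some ideas are borrowed from Lorentzian geometry, where continuous time functions exist exactly when causality survives a widening of the light cones ([9]; see [3, 8] for general cone fields). The averaging in the proof of Theorem 3 is Hawking's [9]. Our examples are modelled on the slit spacetimes of [10], and Theorem 4(a) uses the argument given there for achronal boundaries. Smoothness on an open dense set is also known for the value functions of certain smooth optimal control problems without state constraints [2].

## 2 Basic Definitions and Notations

The systems of interest have the form
$$\dot x(t)\in F(x(t)),\qquad y(t)=h(x(t)),\qquad w(t)=g(x(t)),\tag{1}$$
with state $x\in\mathbb R^n$, error $y$ and measurement $w$. Throughout, $F$ has nonempty compact values and is locally Lipschitz in the Hausdorff metric. It is therefore bounded and Lipschitz on bounded sets. The maps $h$ and $g$ are continuous, as is the function $|\cdot|_\omega:\mathbb R^n\to\mathbb R_{\ge0}$ which measures the state. (In [11] it is also assumed that $h,g$ are locally Lipschitz, that $|\cdot|_\omega$ is proper, and that (1) is *forward complete*, i.e. all maximal solutions exist for all $t\geq 0$.)

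We write $B(p,r)$ for a closed ball, $\mathcal B=B(0,1)$, and $\operatorname{dist}(\xi,\emptyset)=\infty$. The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ have their usual meaning, and "smooth" means $C^\infty$.

For a real function $u$, the *viscosity subdifferential* $\partial_Du(\xi)$ consists of the vectors $\zeta$ with $u(p)\ge u(\xi)+\zeta\cdot(p-\xi)+o(|p-\xi|)$ as $p\to\xi$. The *oscillation* of $u$ at $\xi$ is
$$\operatorname{osc}u(\xi):=\lim_{r\to0}\Big(\sup_{B(\xi,r)}u-\inf_{B(\xi,r)}u\Big).$$
If $u$ is lower semicontinuous on an open set, each discontinuity lies on the boundary of an open set $\{u>c\}$ with $c$ rational. By Baire's theorem, its points of continuity are dense.

A *Lipschitz hypersurface* is the graph, in some orthonormal coordinates, of a Lipschitz function on an open subset of $\mathbb R^{n-1}$.

**Lemma 2.1** ([15], Proposition 7) For each $\beta\in\mathcal{KL}$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\beta(s,t))\le\alpha_2(s)e^{-2t}$ for all $s,t\ge0$. □

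### 2.1 Differential Inclusions

For an open set $O$, an *$O$-solution* is an absolutely continuous $x:[0,T]\to O$, with $0\le T<\infty$, which satisfies the inclusion almost everywhere. We need two consequences of Filippov's theorem ([1], Section 2.4).

**Lemma 2.2** (a) Let $x$ be a solution on $[0,T]$, and let $F$ have Lipschitz constant $L$ on an open set containing all the balls $B(x(t),r)$. If $e^{LT}|p-x(0)|<r$, there is a solution $z$ with $z(0)=p$ and
$$|z(t)-x(t)|\le e^{Lt}|p-x(0)|\qquad\forall t\in[0,T].$$
The same holds backward in time, with $z(T)$ prescribed.

(b) For each $v\in F(\xi)$ there is a solution with $x(t)=\xi+tv+o(t)$ as $t\downarrow0$. □

**Definition 2.3** A function $u:O\to\mathbb R$ *descends at speed $\lambda$* on $O$ if $u(x(t))+\lambda t$ is nonincreasing along every $O$-solution. It *decays at rate $\lambda$* on $O$ if $e^{\lambda t}u(x(t))$ is nonincreasing along every $O$-solution.

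**Lemma 2.4** Let $u:O\to\mathbb R$ be lower semicontinuous. Then $u$ descends at speed $\lambda$ if and only if
$$\zeta\cdot v\le-\lambda\qquad\forall \xi\in O,\ \zeta\in\partial_Du(\xi),\ v\in F(\xi).$$
It decays at rate $\lambda$ if and only if this holds with $-\lambda u(\xi)$ on the right.

*Proof.* Necessity follows from Lemma 2.2(b). For sufficiency we use Theorem 4.6.3 of [6]: for a locally Lipschitz inclusion with compact convex values, a lower semicontinuous function is nonincreasing along solutions in an open set if its proximal subgradients there have nonpositive inner product with all admissible velocities. Proximal subgradients are viscosity subgradients. Apply the theorem to $\operatorname{co}F(\xi)\times\{1\}$ and to $u(\xi)+\lambda t$ or $e^{\lambda t}u(\xi)$. ∎

**Lemma 2.5** ([11], Lemma 2.9) If (1) is forward complete, the set reachable from a compact set within a given finite time is bounded. □

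## 3 Stability and Detectability Properties

From now on $D\subseteq\mathbb R^n$ is closed and $E:=\mathbb R^n\setminus D$. The first definition is from [11].

**Definition 3.1** System (1) is *relatively error stable* (RES) with respect to $D$ if, for some $\beta\in\mathcal{KL}$, every $E$-solution satisfies
$$|y(t)|\le\beta(|x(0)|_\omega,t).$$
It has the *SIT property with gain $\rho\in\mathcal K$* if this holds for $E=E_\rho:=\{\xi:|h(\xi)|>\rho(|g(\xi)|)\}$.

The next notion is a localized variant of the robustness considered in [17].

**Definition 3.2** Let $U\subseteq E$ be open. System (1) is *RES robustly on $U$* if there is $\beta\in\mathcal{KL}$ with the following property. For each $\varepsilon>0$ there is a locally Lipschitz $\delta:\mathbb R^n\to\mathbb R_{\ge0}$, positive on $U$, such that every $E$-solution of $\dot x\in F(x)+\delta(x)\mathcal B$ satisfies
$$|y(t)|\le\beta(|x(0)|_\omega,t)+\varepsilon.$$

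For $U=\emptyset$ this is RES. Two further definitions will serve to locate singularities.

**Definition 3.3** A point $\xi\in E$ is a *grazing point* if some uniform limit $x$ of $E$-solutions on an interval $[0,T]$ has $x(0)=\xi$ and $x(t)\in D$ for some $t<T$. The set of grazing points is denoted $\mathcal G$.

**Definition 3.4** The set $D$ is *regular* if $\partial D$ is covered, up to a set of zero $(n-1)$-dimensional Hausdorff measure, by countably many Lipschitz hypersurfaces contained in $D$.

Closed semialgebraic sets, closed convex sets and closures of Lipschitz domains are regular.

## 4 Lyapunov Functions

**Definition 4.1** A *RES-Lyapunov function on $E$* is a lower semicontinuous $V:E\to\mathbb R_{\ge0}$ such that, for some $\alpha_1,\alpha_2\in\mathcal K_\infty$, some continuous positive definite $\alpha_3$, and all $\xi\in E$,
$$\alpha_1(|h(\xi)|)\le V(\xi)\le\alpha_2(|\xi|_\omega),\tag{2}$$
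$$\zeta\cdot v\le-\alpha_3(V(\xi))\qquad\forall\zeta\in\partial_DV(\xi),\ v\in F(\xi).\tag{3}$$
It has *exponential decay* if $\alpha_3(r)=r$. Its *singular set* $\operatorname{Sing}V$ consists of the points of $E$ having no neighbourhood on which $V$ is smooth.

Extending $V$ by zero gives a lower semicontinuous function on $\mathbb R^n$, so these are the Lyapunov functions of [11]. The singular set is closed in $E$. Our main result is the following.

**Theorem 1** *For a system (1) and a closed set $D$, these statements are equivalent.*

1. *The system is RES with respect to $D$.*
2. *There is a RES-Lyapunov function on $E$.*
3. *There is an exponential decay RES-Lyapunov function on $E$ which is smooth on an open dense subset of $E$.*

The new assertion is the smoothness in item 3. It comes from a pointwise statement.

**Theorem 2** *Let $V$ be a RES-Lyapunov function on $E$, and let $P:=\{\xi\in E:V(\xi)>0\}$. There is an exponential decay RES-Lyapunov function $W$ on $E$, positive exactly on $P$, with the following properties.*

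*(a) $W$ is smooth on every open subset of $E$ on which $V$ is continuous.*

*(b) For each compact $K\subset P$ there is $\varepsilon>0$ such that $\operatorname{osc}V\ge\varepsilon$ on $K\cap\operatorname{Sing}W$. In particular, $W$ is smooth near each point of $P$ at which $V$ is continuous.*

The next theorem says exactly where smoothness can be achieved. The case $U=\emptyset$ gives Theorem 1 of [11], and the case $U=E$ characterizes the systems which have an everywhere smooth function.

**Theorem 3** *For each open $U\subseteq E$, these statements are equivalent.*

1. *The system is RES robustly on $U$.*
2. *Some RES-Lyapunov function on $E$ is continuous on $U$.*
3. *Some exponential decay RES-Lyapunov function on $E$ is smooth on $U$.*

Under further hypotheses the singular set is also small in other senses.

**Theorem 4** *Suppose (1) is RES with respect to $D$. The function $W$ in item 3 of Theorem 1 can be chosen so that the following hold, with $P=\{\xi\in E:W(\xi)>0\}$.*

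*(a) If $F(\xi)$ spans $\mathbb R^n$ for each $\xi\in E$, then $\operatorname{Sing}W$ is covered by countably many Lipschitz hypersurfaces. Finitely many suffice in each compact subset of $P$.*

*(b) If (1) is forward complete, then $P\cap\operatorname{Sing}W\subseteq\mathcal G$ and $\operatorname{Sing}W\subseteq\overline{\mathcal G}$.*

*(c) If (1) is forward complete, $F$ is single-valued and $D$ is regular, then $P\cap\operatorname{Sing}W$ has Lebesgue measure zero.*

For differential equations one can dispense with subgradients. Call $U\subseteq E$ *saturated* if every $E$-solution which meets $U$ lies entirely in $U$.

**Theorem 5** *Let $F(\xi)=\{f(\xi)\}$. The system is RES with respect to $D$ if and only if there are an open, dense, saturated $U\subseteq E$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, and a smooth $V:U\to\mathbb R_{\geq 0}$ satisfying (2) and $\nabla V\cdot f\le-V$ on $U$.*

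Since $h$ does not vanish on $E_\rho$, we have $P=E_\rho$ in the SIT case. Theorems 1, 3 and 4 then give the following.

**Corollary 4.2** *System (1) has the SIT property with gain $\rho$ if and only if it has an exponential decay RES-Lyapunov function on $E_\rho$ which is smooth on an open dense subset. Under the hypotheses of Theorem 4(a) or 4(c), that subset can be taken of full measure in $E_\rho$. It can be taken to be all of $E_\rho$ if and only if the system is RES robustly on $E_\rho$.* □

## 5 Relationships between Notions

By Theorems 1 and 3, a RES system is always RES robustly on some open dense subset of $E$. We now show that it need not be so on all of $E$, in contrast with the Lipschitz case of [17].

Both examples use the rotation
$$\dot x_1=-x_2,\qquad\dot x_2=x_1,$$
with $|\cdot|_\omega=|\cdot|$ and $g\equiv0$, and both satisfy all the assumptions of [11]. For every gain $\rho$ we have $E_\rho=\{h\ne0\}=:E$. By Lemma 6.1 below, any RES-Lyapunov function decays at rate 1 after composition with a $\mathcal K_\infty$ function. This does not change its points of continuity, so we assume it has been done.

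**Example 5.1** Let
$$h(x)=(x_1+1)(x_1^2+x_2^2-x_1).$$
On the circle $|x|=r$, the error vanishes where $x_1=-1$ or $x_1=r^2$. Every such circle therefore meets $D=\{h=0\}$, and every $E$-solution lasts less than $2\pi$. Hence SIT holds with any gain, with $\beta(r,t)=r(1+r)^2e^{2\pi-t}$.

Let $V$ be a RES-Lyapunov function on $E$, and let $p_\pm=(0,\pm1)$. For $r>1$ the right half circle of radius $r$ lies in $E$, so
$$V(rp_+)\le e^{-\pi}V(rp_-).$$
For $0<r<1$ the left half circle lies in $E$, so
$$V(rp_-)\le e^{-\pi}V(rp_+).$$
Continuity at both $p_+$ and $p_-$ would give $V(p_+)\le e^{-2\pi}V(p_+)$. This contradicts (2), since $h(p_+)=1$. Thus no continuous Lyapunov function exists, whatever the gain.

**Example 5.2** Let $N\subset(0,\infty)$ be any nonempty, compact, nowhere dense set, and put
$$I_\pm:=\{r\in(0,\infty)\setminus N:\ \pm\sin(1/\operatorname{dist}(r,N))>0\}.$$
These sets are open and disjoint. Both closures contain $N$, because $\operatorname{dist}(\cdot,N)$ takes all small positive values in each neighbourhood of a point of $N$. Let
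$$D:=\{(r,0):r\ge0,\ r\notin I_+\}\cup\{(-r,0):r\ge0,\ r\notin I_-\},\qquad h:=\operatorname{dist}(\cdot,D).$$
Again every circle about the origin meets $D$, so SIT holds with $\beta(r,t)=re^{2\pi-t}$.

Take $r\in N$ and any unit vectors $p_+$, $p_-$ in the open upper and lower half planes. The trajectory from $sp_-$ to $sp_+$ lies in $E$ when $s\in I_+$. The one from $sp_+$ to $sp_-$ lies in $E$ when $s\in I_-$. As before, a Lyapunov function cannot be continuous at both $rp_+$ and $rp_-$.

So, for each $r\in N$, every Lyapunov function is discontinuous at all points of an open half circle of radius $r$. Its discontinuities form a Borel set of area at least $\pi\int_Nr\,dr$. This is positive when $N$ is a Cantor set of positive length.

**Remark 5.3** Example 5.2 shows that the dense set in Theorem 1 cannot in general have full measure, even if only continuity is required. It also shows that neither the spanning hypothesis in Theorem 4(a) nor the regularity of $D$ in Theorem 4(c) can be omitted. □

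## 6 Proof of Theorems 1 and 2

In Theorem 1, item 3 trivially implies item 2. We prove $2\Rightarrow1$, then Theorem 2, and finally $1\Rightarrow3$.

### 6.1 Sufficiency

We use a standard change of scale. Given a RES-Lyapunov function $V$ on $E$, let $P=\{V>0\}$, which is open, and set
$$\psi(r):=4\int_1^r\frac{ds}{\min\{\alpha_3(s),s\}},\qquad\kappa(r):=e^{\psi(r)}\quad(r>0),\qquad\kappa(0):=0.$$
Then $\psi$ is an increasing $C^1$ diffeomorphism of $(0,\infty)$ onto $\mathbb R$, and $\kappa\in\mathcal K_\infty$.

**Lemma 6.1** An $E$-solution which ends in $P$ lies in $P$. The function $\psi\circ V$ is lower semicontinuous, locally bounded, and descends at speed 4 on $P$. The function $\kappa\circ V$ decays at rate 4 on $E$.

*Proof.* By (3) and Lemma 2.4, $V$ is nonincreasing along $E$-solutions, which gives the first claim. On a compact subset of $P$, lower semicontinuity and (2) confine $V$ to a compact subinterval of $(0,\infty)$.

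For $\xi\in P$ we have $\partial_D(\psi\circ V)(\xi)=\psi'(V(\xi))\,\partial_DV(\xi)$, and $\psi'\alpha_3\ge4$. Lemma 2.4 gives the descent. Exponentiating proves the last claim for solutions ending in $P$, and it is trivial for the others. ∎

By Lemma 6.1 and (2), every $E$-solution satisfies
$$|y(t)|\le(\kappa\circ\alpha_1)^{-1}\big(e^{-4t}\kappa(\alpha_2(|x(0)|_\omega))\big).$$
This proves $2\Rightarrow1$.

### 6.2 Regularization

Local approximations can be patched together with little loss of speed provided they are uniformly close to the given function. A continuous function cannot be uniformly close to one with a large jump. The key step is therefore a uniform approximation which removes the small jumps and tolerates the large ones. We obtain it by integrating Urysohn's quotient of distances over all levels.

**Lemma 6.2** Let $P$ be open, and let $u:P\to\mathbb R$ be lower semicontinuous, locally bounded, and descending at speed $\lambda$. Let $Q$ be an open ball with $\overline Q\subset P$. There is $L>0$ such that, for each $\varepsilon>0$, some lower semicontinuous $u_\varepsilon:Q\to\mathbb R$ satisfies:

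(i) $u-\varepsilon\le u_\varepsilon\le u$;

(ii) $u_\varepsilon$ is Lipschitz near each $\xi\in Q$ with $\operatorname{osc}u(\xi)<\varepsilon$;

(iii) $u_\varepsilon$ descends at speed $\lambda-2L\varepsilon$ on $Q$.

*Proof.* Choose $r>0$ with $\overline Q+3r\mathcal B\subset P$, and let $L$ be a Lipschitz constant for $F$ on that set. For $s\in\mathbb R$ and $\xi\in Q$, put
$$A_s:=\{p\in P:u(p)>s+\varepsilon\},\qquad C_s:=\{p\in P:u(p)\le s\},$$
$$a(\xi,s):=\min\{r,\operatorname{dist}(\xi,A_s)\},\qquad c(\xi,s):=\min\{r,\operatorname{dist}(\xi,C_s)\}.$$
Since $C_s$ is closed in $P$, we have $c(\xi,s)>0$ exactly when $u(\xi)>s$. Define
$$q:=\frac{c}{a+c}\ \text{ where }c>0,\qquad q:=0\ \text{ where }c=0.$$
The function $q$ takes values in $[0,1]$, is lower semicontinuous in $\xi$, and is nonincreasing in $s$. Moreover,
$$q(\xi,s)=1\ \text{ for }s<u(\xi)-\varepsilon,\qquad q(\xi,s)=0\ \text{ for }s\ge u(\xi).\tag{4}$$
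Set
$$u_\varepsilon(\xi):=m+\int_m^\infty q(\xi,s)\,ds,$$
which does not depend on the choice of $m<\inf_Qu-\varepsilon$. Fatou's lemma gives lower semicontinuity, and (4) gives (i).

For (ii), choose $d\in(0,r]$ such that $B(\xi,2d)\subset Q$ and $\sup u-\inf u<\varepsilon$ on this ball. For each $s$ the ball misses $A_s$ or $C_s$, so $a+c\ge d$ on $B(\xi,d)$. As $a$ and $c$ are 1-Lipschitz in the state, $q(\cdot,s)$ is $(1/d)$-Lipschitz on $B(\xi,d)$. The integral extends over a bounded range of $s$, so (ii) follows.

For (iii), let $x$ be a $Q$-solution on $[0,t]$, where $e^{Lt}\le2$. Let the subscript 0 denote evaluation at $(x(0),s)$, and the subscript 1 evaluation at $(x(t),s-\lambda t)$. We claim that
$$c_1\le e^{Lt}c_0,\qquad a_0\le e^{Lt}a_1.\tag{5}$$

The first inequality is trivial if $c_0=r$. Otherwise take $p\in C_s$ with $|p-x(0)|<r$. Lemma 2.2(a) gives a solution $z$ from $p$ which stays within $2r$ of $x$, hence in $P$, and has $|z(t)-x(t)|\le e^{Lt}|p-x(0)|$. Since $u$ descends, $z(t)\in C_{s-\lambda t}$. Now take the infimum over $p$.

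The second inequality is trivial if $a_1=r$. Otherwise take $p\in A_{s-\lambda t}$ with $|p-x(t)|<r$. The backward form of Lemma 2.2(a) gives a $P$-solution $z$ with $z(t)=p$ and $|z(0)-x(0)|\le e^{Lt}|p-x(t)|$. Then $u(z(0))\ge u(p)+\lambda t>s+\varepsilon$, so $z(0)\in A_s$. Taking the infimum proves (5).

It follows that $q_1\le e^{2Lt}q_0$. This is clear if $c_1=0$. If $c_1>0$, then $c_0>0$, and we use $q=1/(1+a/c)$ together with $a_1/c_1\ge e^{-2Lt}a_0/c_0$.

Thus $q_1-q_0\le e^{2Lt}-1$ always, and $q_1-q_0\le0$ whenever $q_0\in\{0,1\}$. By (4), the latter covers all $s$ outside an interval of length $\varepsilon$. Shifting the variable in the integral for $u_\varepsilon(x(t))$, we obtain
$$u_\varepsilon(x(t))-u_\varepsilon(x(0))=-\lambda t+\int_{\mathbb R}(q_1-q_0)\,ds\le-\lambda t+\varepsilon(e^{2Lt}-1).$$
For an arbitrary $Q$-solution, sum this over $k$ equal subintervals and let $k\to\infty$. This gives (iii). ∎

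To patch functions on an open set $O$, we use a countable, locally finite cover by open balls $Q_i$ with $\overline{Q_i}\subset O$. Take a smooth partition of unity $\chi_i$ with compact supports in $Q_i$, and put
$$M_i:=\sup\{|\nabla\chi_i(\xi)\cdot v|:\xi\in Q_i,\ v\in F(\xi)\}.$$

**Lemma 6.3** Let $u:O\to\mathbb R$. Suppose each $u_i:Q_i\to\mathbb R$ is lower semicontinuous, descends at speed $\mu$, and satisfies $|u_i-u|\le\varepsilon_i$. If $\sum M_i\varepsilon_i\le\eta$, then $\tilde u:=\sum\chi_iu_i$ is lower semicontinuous and descends at speed $\mu-\eta$ on $O$.

*Proof.* Lower semicontinuity is clear. By compactness, any $O$-solution can be cut into finitely many pieces, each of which lies in $Q_i$ whenever it meets the support of $\chi_i$. Consider a piece of duration $t$ from $p$ to $p'$. Sum over the indices whose supports it meets, and use $\sum(\chi_i(p')-\chi_i(p))=0$:
$$\begin{aligned}\tilde u(p')-\tilde u(p)&=\sum\chi_i(p')\big(u_i(p')-u_i(p)\big)+\sum\big(\chi_i(p')-\chi_i(p)\big)\big(u_i(p)-u(p)\big)\\&\le-\mu t+t\sum M_i\varepsilon_i.\end{aligned}$$
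Adding over the pieces completes the proof. ∎

**Proposition 6.4** Let $u$ and $P$ be as in Lemma 6.2, and let $\eta>0$. There is a lower semicontinuous $\hat u:P\to\mathbb R$ which descends at speed $\lambda-3\eta$, satisfies $|\hat u-u|\le2\eta$, and has the following property. For each compact $K\subset P$ there is $\varepsilon_K>0$ such that $\hat u$ is smooth near every $\xi\in K$ with $\operatorname{osc}u(\xi)<\varepsilon_K$.

*Proof.* Take a cover $Q_i$ of $P$ as above, with constants $L_i$ from Lemma 6.2. Choose $\varepsilon_i\in(0,\eta]$ with $2L_i\varepsilon_i\le\eta$ and $\sum M_i\varepsilon_i\le\eta$. Apply Lemma 6.2 on $Q_i$ with $\varepsilon=\varepsilon_i$, and patch by Lemma 6.3. The result $\tilde u$ descends at speed $\mu:=\lambda-2\eta$, and $|\tilde u-u|\le\eta$.

Let $O\subseteq P$ be the open set of points near which $\tilde u$ is Lipschitz. By (ii), it contains each $\xi\in K$ with
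$$\operatorname{osc}u(\xi)<\varepsilon_K:=\min\{\varepsilon_i:Q_i\cap K\ne\emptyset\}.$$

We now smooth $\tilde u$ on $O$ in the usual way [13], with a tolerance which vanishes quadratically at $\partial O$ (as in the appendix of [7]). At almost every $\xi\in O$, Lemma 2.4 gives $\nabla\tilde u(\xi)\cdot v\le-\mu$ for all $v\in F(\xi)$. Consider a ball with closure in $O$. Both $F$ and $\tilde u$ are Lipschitz near it, so the mollification of $\tilde u$ at a small radius $\varrho$ satisfies this inequality on the ball with $-\mu+C\varrho$ on the right, where $C$ is independent of $\varrho$. The mollifications also converge uniformly there.

Take a new cover of $O$, and choose a sufficiently small radius on each of its balls. Lemma 6.3 then yields a smooth $\hat u$ on $O$ which descends at speed $\mu-\eta$ and satisfies
$$|\hat u(p)-\tilde u(p)|\le\min\{\eta,\ \operatorname{dist}(p,\mathbb R^n\setminus O)^2\}.$$

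Put $\hat u:=\tilde u$ on $P\setminus O$. If $\xi\in P\setminus O$, then $|\hat u(p)-\tilde u(p)|\le|p-\xi|^2$ for all $p\in P$. Hence $\hat u$ is lower semicontinuous at $\xi$, and $\partial_D\hat u(\xi)=\partial_D\tilde u(\xi)$. The subgradient inequality for speed $\mu-\eta$ therefore holds throughout $P$, and Lemma 2.4 applies. ∎

*Proof.* (Theorem 2)

Apply Proposition 6.4 to $u=\psi\circ V$, with $\lambda=4$ and $\eta=1$. Let $W_0:=e^{\hat u}$ on $P$ and $W_0:=0$ on $E\setminus P$. Then $W_0$ is lower semicontinuous, and
$$e^{-2}\kappa(V)\le W_0\le e^2\kappa(V).\tag{6}$$
It decays at rate 1 on $P$, hence on $E$ by the first claim of Lemma 6.1. Near a compact $K\subset P$, the values of $V$ lie in an interval on which $\psi$ is Lipschitz. So $\operatorname{osc}u$ is at most a constant multiple of $\operatorname{osc}V$ on $K$, and $W_0$ has property (b).

It remains to flatten $W_0$ at its zeros (cf. [13, 17]). Let $U_0$ be the largest open subset of $E$ on which $V$ is continuous, and let $K_k$ be a compact exhaustion of $U_0$. Choose smooth convex functions $\sigma_k:\mathbb R\to\mathbb R_{\geq 0}$ vanishing exactly on $(-\infty,1/k]$. Each $\sigma_k\circ W_0$ is smooth on $U_0$. Indeed, it is smooth on $U_0\cap P$ by (b), and it vanishes near each point of $U_0\setminus P$ by (6).

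Choose $c_k>0$ so that all derivatives of order at most $k$, of $c_k\sigma_k$ on $[-k,k]$ and of $c_k\sigma_k\circ W_0$ on $K_k$, are bounded by $2^{-k}$. Then $\sigma:=\sum c_k\sigma_k$ is smooth and convex, vanishes at 0, and is positive on $(0,\infty)$. It is therefore of class $\mathcal K_\infty$ on $\mathbb R_{\ge0}$.

The function $W:=\sigma\circ W_0$ is lower semicontinuous and satisfies (a) and (b). By (6) it has bounds of the form (2). Convexity gives $\sigma(e^{-t}r)\le e^{-t}\sigma(r)$, so $W$ decays at rate 1. Lemma 2.4 now gives (3) with $\alpha_3(r)=r$. ∎

### 6.3 Necessity

We start from the supremum used in [11, 17]. Let $G$ be a set-valued map satisfying the same hypotheses as $F$, and let $\ell:\mathbb R^n\to\mathbb R_{\ge0}$ be continuous. For $\xi\in E$ define
$$V[G,\ell](\xi):=\sup\{e^t\ell(x(t)):\ t\ge0,\ x\text{ an $E$-solution of }\dot x\in G(x)\text{ on }[0,t],\ x(0)=\xi\}.$$

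**Lemma 6.5** If $V[G,\ell]$ is finite, then it is lower semicontinuous, is at least $\ell$, and decays at rate 1 along the $E$-solutions of $G$.

*Proof.* Taking $t=0$ gives the lower bound, and concatenating solutions gives the decay. If $\xi_k\to\xi$, then by Lemma 2.2(a) any $E$-solution from $\xi$ is a uniform limit of solutions from $\xi_k$. These lie in $E$ for large $k$, which gives lower semicontinuity. ∎

*Proof.* (Theorem 1, $1\Rightarrow3$)

Let the system be RES with bound $\beta$, and take $\alpha_1,\alpha_2$ from Lemma 2.1. With $\ell:=\alpha_1(|h|)$, every $E$-solution satisfies
$$e^t\ell(x(t))\le e^{-t}\alpha_2(|x(0)|_\omega).\tag{7}$$
By Lemmas 6.5 and 2.4,
$$V_0:=V[F,\ell]\tag{8}$$
is an exponential decay RES-Lyapunov function with bounds $\alpha_1,\alpha_2$.

Apply Theorem 2 to $V_0$. The resulting $W$ is smooth near each continuity point of $V_0$ in $P$, and these points are dense in $P$. It also vanishes on the open set $E\setminus\overline P$. Since $P\cup(E\setminus\overline P)$ is dense in $E$, so is the open set $E\setminus\operatorname{Sing}W$. ∎

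## 7 Proof of Theorems 3, 4 and 5

### 7.1 Robustness

*Proof.* (Theorem 3)

The implication $2\Rightarrow3$ is Theorem 2(a).

For $3\Rightarrow1$, let $V$ be as in item 3, and let $\varepsilon>0$. Put $\eta:=\alpha_1(\varepsilon)/2$. Define $b:=\eta/(1+|\nabla V|)$ on $U$, $b:=0$ elsewhere, and
$$\delta(\xi):=\inf_{p\in\mathbb R^n}\{b(p)+|p-\xi|\}.$$
Then $\delta$ is Lipschitz, $0\le\delta\le b$, and $\delta>0$ on $U$. For $\xi\in E$, $\zeta\in\partial_DV(\xi)$ and $v\in F(\xi)+\delta(\xi)\mathcal B$, we have $\zeta\cdot v\le-(V(\xi)-\eta)$. Lemma 2.4, applied to $V-\eta$ and the perturbed inclusion, gives $V(x(t))\le e^{-t}V(x(0))+\eta$. Consequently
$$|y(t)|\le\alpha_1^{-1}\big(2e^{-t}\alpha_2(|x(0)|_\omega)\big)+\varepsilon.$$

For $1\Rightarrow2$, take $\alpha_1,\alpha_2$ from Lemma 2.1 for the $\beta$ of Definition 3.2, and let $\delta_k$ correspond to $\varepsilon=1/k$. Fix $k$. For $\theta\in[0,1]$, set
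$$F_\theta:=F+\theta\delta_k\mathcal B,\qquad\ell_k:=\alpha_1\big((|h|-1/k)_+\big),\qquad V^\theta:=V[F_\theta,\ell_k].$$
The functions $V^\theta$ are nondecreasing in $\theta$, and lie between $\ell_k$ and $\alpha_2(|\cdot|_\omega)$. As in [9], we average:
$$V_k:=\int_0^1V^\theta\,d\theta.$$
By Lemma 6.5 and Fatou's lemma, $V_k$ is lower semicontinuous and decays at rate 1 for (1).

We show that $V_k$ is continuous at each $\xi\in U$. Given $\eta\in(0,1)$, choose $r\in(0,1]$ and $\tau>0$ such that:

- $B(\xi,3r)\subset U$;
- $e^\tau\ell_k(p)\le\ell_k(p')+\eta$ for all $p,p'\in B(\xi,3r)$;
- solutions of $F_1$ from $B(\xi,r)$ stay in $B(\xi,2r)$ up to time $\tau$.

On $B(\xi,3r)$, let $d>0$ be the minimum of $\delta_k$, and let $L$ be a common Lipschitz constant for the $F_\theta$. Suppose $p,p'\in B(\xi,r/2)$ and $(L+1/\tau)|p-p'|\le\eta d$. We claim that
$$V^\theta(p)\le V^{\theta+\eta}(p')+\eta\qquad\forall\theta\in[0,1-\eta].\tag{9}$$

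Let $x$ be an $E$-solution of $F_\theta$ on $[0,t]$ from $p$. If $t\le\tau$, then
$$e^t\ell_k(x(t))\le\ell_k(p')+\eta\le V^{\theta+\eta}(p')+\eta.$$
If $t>\tau$, put $z(s):=x(s)+(1-s/\tau)_+(p'-p)$. On $[0,\tau]$ this curve lies in $B(\xi,3r)$, and almost everywhere there
$$\dot z\in F_\theta(z)+(L+1/\tau)|p-p'|\mathcal B\subseteq F_{\theta+\eta}(z).$$
So $z$ is an $E$-solution of $F_{\theta+\eta}$ from $p'$ with $z(t)=x(t)$. This proves (9).

Integrating (9), and then exchanging $p$ and $p'$, gives
$$|V_k(p)-V_k(p')|\le\eta\Big(1+\max_{B(\xi,1)}\alpha_2(|\cdot|_\omega)\Big).$$
As $\eta$ was arbitrary, $V_k$ is continuous at $\xi$.

The series $V:=\sum_{k\ge1}2^{-k}V_k$ converges locally uniformly. Its sum is lower semicontinuous, continuous on $U$, and decays at rate 1. It satisfies (2) with upper bound $\alpha_2$ and with the $\mathcal K_\infty$ lower bound $s\mapsto\sum2^{-k}\alpha_1((s-1/k)_+)$. ∎

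### 7.2 The Singular Set

*Proof.* (Theorem 4)

Let $V_0$ and $W$ be as in Section 6.3.

(a) Fix $\xi\in E$, choose a basis $v_1,\dots,v_n$ in $F(\xi)$, and let $\bar v:=\sum v_i$. For $p$ near $\xi$, the set $F(p)$ contains a nearby basis. Hence there are an open ball $Q\subset E$ about $\xi$ and an open circular cone $\Gamma$ about $\bar v$ such that, for all $p\in Q$, each $v\in\Gamma$ is a positive combination of elements of $F(p)$.

Thus $\zeta\cdot v\le0$ for all $p\in Q$, $\zeta\in\partial_DV_0(p)$ and $v\in\Gamma$. Lemma 2.4, applied to constant vector fields, gives
$$V_0(p')\le V_0(p)\qquad\text{whenever }p,p'\in Q,\ p'-p\in\Gamma.\tag{10}$$

No two points $p,p'$ of $Q\cap\partial\{V_0>c\}$ can satisfy $p'-p\in\Gamma$. Otherwise, moving them slightly would give $V_0(p)\le c<V_0(p')$, contrary to (10). This set therefore lies in the graph of a Lipschitz function over $\bar v^\perp$.

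Let $K\subset P$ be compact, with $\varepsilon$ as in Theorem 2(b). Each point of $K\cap\operatorname{Sing}W$ lies on $\partial\{V_0>c\}$ for some integer multiple $c$ of $\varepsilon/2$. Only finitely many such $c$ occur, since $V_0$ is bounded near $K$. Finitely many balls $Q$ cover $K$, so finitely many hypersurfaces cover $K\cap\operatorname{Sing}W$. The singular points outside $P$ lie on $\partial\{V_0>0\}$. Exhausting $P$ by compact sets and covering $E$ by countably many balls $Q$ proves (a).

(b) By Theorem 2, it suffices to show that each discontinuity $\xi$ of $V_0$ is a grazing point. Since $V_0$ is lower semicontinuous and locally bounded, there are $E$-solutions $x_k$ on $[0,t_k]$ with
$$x_k(0)\to\xi,\qquad e^{t_k}\ell(x_k(t_k))\to c>V_0(\xi).$$
By (7), the $t_k$ are bounded. By Lemma 2.5, the $x_k$ are uniformly bounded, and so uniformly Lipschitz. Extend them by constants and pass to a subsequence, so that $t_k\to T$ and $x_k\to x$ uniformly.

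Then $e^T\ell(x(T))=c>V_0(\xi)\ge\ell(\xi)$. Hence $T>0$, and there is $T'\in(0,T)$ with $e^{T'}\ell(x(T'))>V_0(\xi)$.

Suppose $x([0,T'])\subset E$. Lemma 2.2(a), applied to $x_k$ with initial point $\xi$, then gives $E$-solutions from $\xi$ converging to $x$ on $[0,T']$. This forces $V_0(\xi)\ge e^{T'}\ell(x(T'))$, a contradiction. So $x$ meets $D$ by time $T'$. Restricting to $[0,T'']$ with $T'<T''<T$ shows that $\xi\in\mathcal G$.

(c) By (b), it suffices to show that $\mathcal G$ is null. Write $F=\{f\}$, and let $\varphi$ be the flow, which is locally Lipschitz on its open domain. Cover $\partial D$ by Lipschitz hypersurfaces $S_j\subseteq D$ and a set $N$ with $\mathcal H^{n-1}(N)=0$. By Rademacher's theorem, we may include in $N$ the points at which the defining function $\gamma_j$ of $S_j$ is not differentiable.

Let $\xi\in\mathcal G$. The limit curve in Definition 3.3 is $x=\varphi(\cdot,\xi)$. It first meets $D$ at a time $t_0\in(0,T)$, at a point $p\in\partial D$. Those $\xi$ for which $p\in N$ form a null set, since $\xi=\varphi(-t_0,p)$ and $\mathcal H^n(\mathbb R\times N)=0$.

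Otherwise $p=(z,\gamma_j(z))$ for some $j$, with $\gamma_j$ differentiable at $z$. In these coordinates write $f(p)=(f',f_n)$. If $f_n\ne\nabla\gamma_j(z)\cdot f'$, then $x$ passes from one side of $S_j$ to the other at time $t_0$. All sufficiently close curves then meet $S_j\subseteq D$, which is impossible for a limit of $E$-solutions. So equality holds, and
$$\big(z+sf',\gamma_j(z+sf')\big)=\varphi(s,p)+o(s).$$

The map $\Phi_j(t,z):=\varphi(-t,(z,\gamma_j(z)))$ is locally Lipschitz on an open subset of $\mathbb R^n$. The last identity gives
$$\Phi_j(t_0+s,z+sf')=\xi+o(s).$$
Thus $\xi$ is the image of a point where $\Phi_j$ either is not differentiable or has singular derivative. By Rademacher's theorem and the area formula, such images form a null set for each $j$. ∎

### 7.3 Differential Equations

*Proof.* (Theorem 5)

Suppose $U$ and $V$ exist. An $E$-solution starting in $U$ stays there, so it satisfies $\alpha_1(|y(t)|)\le e^{-t}\alpha_2(|x(0)|_\omega)$. Since $U$ is dense, every $E$-solution is a uniform limit of such solutions, and satisfies the same estimate.

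Conversely, let the system be RES, and take $V_0,\alpha_1,\alpha_2$ as in (8). Write $\ell=\alpha_1(|h|)$ and $m:=\alpha_2(|\cdot|_\omega)$. Call a nonempty open saturated set *admissible* if it carries a continuous function $Z$ which decays at rate 1 and satisfies $\ell/2\le Z\le2m$.

Let $U$ be the union of a maximal family of disjoint admissible sets. It is open and saturated, and carries a continuous RES-Lyapunov function. Theorem 2(a), with $U$ in place of $E$, supplies the required smooth function. It remains to prove that $U$ is dense.

Suppose $O:=E\setminus\overline U$ is nonempty. The union of the $E$-solutions meeting $O$ is open and misses $U$, so $O$ is saturated. If $V_0\equiv0$ on $O$, then $O$ is admissible with $Z=0$, contradicting maximality. So there is a continuity point $\xi\in O$ of $V_0$ with $c:=V_0(\xi)>0$. Since $V_0$ decays, $f(\xi)\ne0$.

Let $S\subset O$ be a small open disc about $\xi$ in the hyperplane through $\xi$ orthogonal to $f(\xi)$. There is $\tau>0$ such that no solution from $S$ returns to $S$ at a time in $(0,\tau]$. Shrink $S$ so that
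$$c/2<V_0<2c\ \text{ on }S,\qquad\sup_SV_0<e^\tau\inf_SV_0.$$
The decay of $V_0$ now excludes later returns as well, so no $E$-solution meets $S$ twice.

Consider the pairs $(t,z)\in\mathbb R\times S$ for which the orbit of $z$ between times 0 and $t$ exists and lies in $E$. They form an open set, on which the flow $\varphi$ is continuous and injective. By invariance of domain, $\varphi$ maps it homeomorphically onto an open saturated set $O'\subseteq O$. Define $Z$ on $O'$ by
$$e^tZ(\varphi(t,z)):=\begin{cases}\min\Big\{c,\ \min\limits_{0\le s\le t}2e^sm(\varphi(s,z))\Big\},&t\ge0,\\[6pt]\max\Big\{c,\ \max\limits_{t\le s\le0}\tfrac12e^s\ell(\varphi(s,z))\Big\},&t\le0.\end{cases}$$
Both expressions equal $c$ at $t=0$, so $Z$ is continuous. They are nonincreasing in $t$, so $Z$ decays at rate 1.

To check the bounds, recall that $e^sV_0(\varphi(s,z))$ is nonincreasing in $s$, that it lies in $(c/2,2c)$ at $s=0$, and that $\ell\le V_0\le m$. These facts give $V_0/2\le Z\le2m$ for $t\ge0$, and $\ell/2\le Z\le2V_0$ for $t\le0$. So $O'$ is admissible, again contradicting maximality. ∎

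## 8 Discussion

For locally Lipschitz inclusions, these results answer the smoothness question for RES and SIT. A Lyapunov function can always be made smooth off a relatively closed, nowhere dense set. That set can be forced to have positive measure, and it can be made empty exactly when the system is RES robustly on $E$.

The examples of Section 5 have zero measurement and periodic, nonzero error, so they are not measurement to error stable in the sense of [11]. They do not bear on smooth characterizations of that stronger property, which we have not considered. They do show that such a characterization cannot be deduced from SIT alone.

Two restrictions remain. Lemma 6.2 uses the Lipschitz estimate in both directions of time, so the method does not cover upper semicontinuous inclusions. Also, Theorem 4 bounds the measure of the singular set only when the velocities span the state space or reduce to a single vector. It would be interesting to know which hypotheses on $F$ and $D$ give a null singular set in the intermediate cases.
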